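\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\M}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\Rad}{\mathfrak R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{\textbf{The VC Dimension Is the Critical Domain Size\\ for Domain Generalization Under Posterior Drift}}
\author{Claude}
\date{Autonomous unpublished manuscript}

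\begin{document}
\maketitle

\begin{abstract}
In domain generalization (DG), a learner sees $n$ labeled examples from each of $N$ random domains and must predict on a new one. Under posterior drift, classifiers that read domain metadata can have smaller Bayes risk than those that do not. A class of such classifiers may have infinite VC dimension even though its VC dimension $V$ on any single domain is small. Classical theory then does not say whether the gain can be learned, or from how much data.

We show that, for every class with $V<\infty$ and every model of covariate shift, if DG is possible with unlimited data from each training domain, then it is possible \emph{to every accuracy with exactly $V$ examples from each}. With $V-1$ examples it can be impossible, however many domains are sampled. We also characterize when DG is possible and quantify the cost of small domains, which is exponential in $V$ in the worst case. Finally, we prove that domain-informed ERM attains the minimax rate for proper learning with unlimited data per domain, up to logarithmic factors and an additive $V/n$.
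\end{abstract}

\section{Introduction}

Domain generalization (DG) asks for a classifier that is trained on data from several random domains and is accurate on a fresh one \citep{blanchard2011}. \citet{zhu2025} studied DG under \emph{posterior drift}, where the best label for an input $x$ depends on the domain, as when annotators disagree about a sentence. They showed that a classifier $f(x,m)$ with access to domain metadata $m$ can then have strictly smaller Bayes risk than any classifier $f(x)$. They proposed domain-informed empirical risk minimization (DI-ERM) to realize this gain.

Their guarantees concern populations. The data sets that motivate them have many small domains: one has 1,481 annotators with about 40 labels each. This raises three questions. When can the best domain-informed classifier in a class be learned? How many examples must each domain supply? Is DI-ERM the right method?

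Suppose the class has VC dimension $V$ for each fixed $m$. Estimating all risks on one domain to accuracy $\eps$ takes order $V/\eps^2$ examples, so one might expect the size of a domain to have to grow as $\eps\to0$. We prove that it never has to, and we find the exact size that suffices. The paper makes the following contributions.

\begin{itemize}
\item A necessary and sufficient condition for DG under posterior drift, and a learner that succeeds with $n=V$ examples per domain whenever the condition holds (Theorems~\ref{thm:char} and~\ref{thm:pattern}).
\item For every $V\ge2$, a learnable model in which $n=V-1$ forces excess risk $1/8$ for every $N$ (Theorem~\ref{thm:lower}).
\item The worst-case trade-off between $N$ and $n$, up to constants in the base and the exponent and a polynomial in $1/\eps$ (Corollary~\ref{cor:trade} and Table~\ref{tab:regimes}).
\item The minimax rate for large domains, model by model and up to logarithms, among learners that output a member of the class. DI-ERM attains it, but can be inconsistent at every fixed $n$ (Theorem~\ref{thm:erm} and Proposition~\ref{prop:floor}).
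\end{itemize}

\begin{table}[t]
\centering
\caption{Number of domains needed for excess risk $\eps$, in the worst case over models whose domain-level complexity (Definition~\ref{def:dim}) is $\Rad_N=O(N^{-1/2})$.}
\label{tab:regimes}
\begin{tabular}{ll}
\toprule
\textbf{Examples per domain} & \textbf{Domains needed}\\
\midrule
$n<V$ & no number suffices (for $\eps<1/8$)\\[2pt]
$V\le n\le V/\eps$ & between $\big(\tfrac{V}{44n\eps}\big)^{V}$ and $\eps^{-8}\big(\tfrac{CV}{n\eps}\big)^{5V}$\\[4pt]
$n\ge C(V/\eps)\log(2V/\eps)$ & $\widetilde O(\eps^{-2})$, attained by DI-ERM\\
\bottomrule
\end{tabular}
\end{table}

\section{Literature Review}

\citet{blanchard2011,blanchard2021} proved consistency of a kernel method for DG when both $N$ and $n$ grow. \citet{garg2021} observed that a PAC learnable class is also learnable in DG. This settles learnability when the class has finite VC dimension jointly in $(x,m)$, an assumption we do not make.

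The closest work on the number of domains is that of \citet{dwork2025}. For a worst-case criterion, they characterize this number by a variant of the fat-shattering dimension of the domain-level risks. Their learner estimates every risk on every training domain, using order $\mathrm{VC}/\eps^2$ examples from each. \citet{dwork2026} reduce the total number of examples to $\widetilde O(\mathrm{VC})$ at constant accuracy. Applied to classifiers $f(x,m)$, that total involves the joint VC dimension. \citet{zheng2026} asks directly how large a domain must be. From upper bounds under a margin condition, that work derives a sufficient size that stays of order $\mathrm{VC}/\eps$ as $N\to\infty$.

Learning from boundedly many examples per task is known in meta-learning, where the output is a class that is later fitted to labeled data from the new task. \citet{aliakbarpour2024} show that $k+2$ examples per task suffice for $k$-dimensional linear representations in the realizable case. \citet{alon2024} characterize when a bounded number suffices for meta-ERM, and show that otherwise it must grow inversely with the error. In our setting no labels come from the test domain, labels may be noisy, and a bounded number always suffices when $V<\infty$. Also related is the work of \citet{holzman2026}, who show that the VC dimensions of axis-parallel slices govern uniform estimation under distributions that are uniformly absolutely continuous with respect to the product of their marginals. We allow arbitrary dependence between $X$ and $M$.

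Several of our ingredients are borrowed. Building a finite cover from unlabeled data and then validating it is the method of \citet{buescher1996} and \citet{hopkins2022}. The link between fat-shattering and learnability is due to \citet{alon1997}. Our packing lemma adapts counting arguments from that paper, \citet{mendelson2003} and \citet{rudelson2006}. Label flipping appears in the lower bound of \citet{dwork2025}, and our hard example iterates the secret sharing scheme of \citet{shamir1979}.

\section{Statistical Framework}

We use the model of \citet{zhu2025}. Let $\X$ and $\M$ be standard Borel spaces and let $\Y=\{1,\dots,K\}$. Throughout, $C$ and $c$ denote positive constants that depend only on $K$.

A \emph{domain} $d$ is a distribution on $\X\times\Y$. A \emph{DG problem} is the law of a pair $Z=(M,D)$ consisting of metadata and a domain. Given $Z$, examples $(X,Y)$ are drawn from $D$. For training, $Z_1,\dots,Z_N$ are drawn independently, and the learner sees each $M_i$ together with $n$ independent examples from $D_i$. For a classifier $h:\X\times\M\to\Y$ and $z=(m,d)$, put
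\[
R_z(h)=\Prob_{(X,Y)\sim d}\big(h(X,m)\ne Y\big),\qquad R(h)=\E R_Z(h).
\]
Fix a class $\F$ of measurable classifiers, taken to be countable only to avoid questions of measurability. The \emph{excess risk} of a learner $\hat f$ is $\E R(\hat f)-\inf_{f\in\F}R(f)$. DI-ERM returns any $f\in\F$ with the fewest errors on the $Nn$ training examples.

\begin{assumption}[Single-Domain VC Dimension]
There is an integer $V\ge1$ such that, for all $m\in\M$ and $y\in\Y$, the sets $\{x:f(x,m)=y\}$, $f\in\F$, form a class of VC dimension at most $V$.
\end{assumption}

For $K=2$ this says that each class $\{f(\cdot,m):f\in\F\}$ has VC dimension at most $V$. The dependence on $m$ is not restricted.

\begin{definition}[Covariate Model]
A \emph{covariate model} $\cP=(\cP_m)_{m\in\M}$ assigns to each $m$ a nonempty set of distributions on $\X$. A pair $(m,d)$ is \emph{admissible} if the $X$-marginal of $d$ lies in $\cP_m$. A DG problem is admissible if $Z$ is almost surely admissible.
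\end{definition}

Thus $\cP$ describes which covariate shifts can occur, while the posterior $P_{Y|X,D}$ may drift arbitrarily. For instance, metadata of the form $M=P_{X|D}$ corresponds to $\cP_m=\{m\}$. We call $(\F,\cP)$ a \emph{model}.

\section{Minimax Risk and Complexity}

Let $\cE(N,n)$ be the infimum, over all possibly randomized learners, of the supremum of the excess risk over admissible problems. We write $\cE(N,\infty)$ when the learner is given $Z_1,\dots,Z_N$ themselves, so that $\cE(N,\infty)\le\cE(N,n)$. We write $\cE_\F$ when the learner is \emph{proper}, that is, when it must output a member of $\F$.

Real functions $\varphi_1,\dots,\varphi_k$ on $\F$ are \emph{$\alpha$-shattered} at levels $t_1,\dots,t_k$ if, for every $\sigma\in\{\pm1\}^k$, some $f\in\F$ has $\sigma_i(\varphi_i(f)-t_i)\ge\alpha$ for all $i$.

\begin{definition}[Domain-Level Complexity]\label{def:dim}
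Let $\dim_\alpha$ be the supremum of all $k$ such that $R_{z_1},\dots,R_{z_k}$ are $\alpha$-shattered for some admissible $z_1,\dots,z_k$. With $\sigma_i$ independent uniform signs, let
\[
\Rad_N=\sup_{z_1,\dots,z_N\text{ admissible}}\ \E\sup_{f\in\F}\frac1N\sum_{i=1}^N\sigma_iR_{z_i}(f).
\]
\end{definition}

These are the usual fat-shattering dimension and Rademacher complexity, with whole domains in the role of data points. They can be small when the joint VC dimension of $\F$ is infinite.

\begin{example}
Let the labels be $\{0,1\}$, and let each $\cP_m$ consist of the distributions with density at most $\Lambda$ with respect to a probability measure $\nu$. Suppose each class $\{f(x,\cdot):f\in\F\}$ has VC dimension at most $V'$. Then $R_z(f)=R_z(0)+\int a_z(x)f(x,m)\,d\nu(x)$ with $\int a_z^2\,d\nu\le\Lambda$. Moving the supremum inside the integral and applying (T3) of Appendix~\ref{app:tools} gives $\Rad_N\le C\sqrt{\Lambda V'/N}$. For indicators of rational convex polygons in the $(x,m)$-plane, $V=V'=2$, while the joint VC dimension is infinite.
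\end{example}

\section{The Critical Domain Size}

We begin with the main result. Call a problem \emph{noiseless} if $Y=f(X,M)$ almost surely for some $f\in\F$.

\begin{theorem}[$V$ Examples per Domain Suffice]\label{thm:char}
For every model $(\F,\cP)$, the following are equivalent.
\begin{enumerate}
\item[(a)] DG is possible with unlimited data per domain: $\inf_N\cE(N,\infty)=0$.
\item[(b)] For every $\eps>0$, there are finite $N,n$ and a learner with expected risk at most $\eps$ on all admissible noiseless problems.
\item[(c)] $\dim_\alpha<\infty$ for every $\alpha>0$.
\item[(d)] $\Rad_N\to0$.
\item[(e)] DG is possible with $V$ examples per domain: $\cE(N,V)\to0$ as $N\to\infty$.
\end{enumerate}
In that case (e) is achieved by a proper learner that does not depend on $\cP$.
\end{theorem}

The proof is in Appendix~\ref{app:char}. The equivalence of (a), (c) and (d) is what the theory of \citet{alon1997} predicts at the level of domains. The substance of the theorem is (e). A sample of size $V$ may be shattered, so a single domain may rule out no labeling at all. Even so, many such domains give arbitrarily small excess risk.

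\begin{remark}
\citet[Theorem~2]{zhu2025} show that metadata lowers the Bayes risk by at least $\gamma\epsilon/2$ on their posterior drift class $\Pi(\gamma,\epsilon)$. If $\F$ contains the domain-informed Bayes classifier and (c) holds, then this whole gain is attained, in the limit of many domains, from $V$ examples per domain. Part (b) shows that margin assumptions on the label noise do not weaken the condition needed.
\end{remark}

\subsection{A Learner for Small Domains}

The \emph{pattern learner} splits the training domains into two batches, of sizes $N_1$ and $N_2$.
\begin{enumerate}
\item Ignore the labels in the first batch. For each way in which $\F$ can label its $N_1n$ points $(x,m)$, keep one member of $\F$ that produces this labeling.
\item Take one labeled example from each domain of the second batch. Return a kept classifier with the fewest errors on these examples.
\end{enumerate}

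\begin{theorem}[Risk of the Pattern Learner]\label{thm:pattern}
Let $n\ge V$. For every admissible problem and every $\tau\in(0,V/n]$, the excess risk of the pattern learner is at most
\[
K\tau+\Big(\frac{CV}{n\tau}\Big)^{V}\log(eN_1)\sqrt{\Rad_{N_1}+\frac1{N_1}}+C\sqrt{\frac{VN_1\log(2n)}{N_2}}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:pattern}, rests on a property of VC classes. For $z=(m,d)$, let $\rho_z(g,h)=\Prob_{X\sim d}(g(X,m)\ne h(X,m))$.

\begin{lemma}[Version Spaces Avoid a Fixed Competitor]\label{lem:version}
Fix $z=(m,d)$, $f,h\in\F$, $n\ge V$ and $\tau\in(0,V/n]$. Draw $X_1,\dots,X_n$ independently from the $X$-marginal of $d$, and let
\[
u=\inf\{\rho_z(g,h):\ g\in\F,\ g(X_j,m)=f(X_j,m)\text{ for all }j\}.
\]
Then
\[
\E u\ \ge\ \Big(\frac{n\tau}{16V}\Big)^V\Big(\frac{\rho_z(f,h)}K-\tau\Big).
\]
\end{lemma}

A classifier $g$ that agrees with $f$ on $V$ points need not be close to $f$. The lemma says that, on average, it cannot be \emph{very} close to a fixed $h$ that is far from $f$. This small effect is enough. When $\Rad_N\to0$, every $g$ is very close, on average over the training domains, to some member $h$ of a small net. If $g$ agrees with $f$ on the whole first batch, the lemma forces this $h$, and therefore $g$, to be close to $f$.

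\subsection{Are Fewer Examples Enough?}

Neither the threshold $V$ nor the exponential factor in Theorem~\ref{thm:pattern} can be avoided.

\begin{theorem}[$V-1$ Examples Do Not Suffice]\label{thm:lower}
For $K=2$ and every $V\ge2$, there is a model with single-domain VC dimension $V$ such that, for all $N$, we have $\Rad_N\le C/\sqrt N$ and
\[
\cE(N,n)\ge\frac18\quad\text{if }n<V,\qquad\qquad
\cE(N,n)\ge\frac{V}{44\,n}\,N^{-1/V}\quad\text{if }n\ge V.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. In this model the correct rule on each domain is the graph of a polynomial, whose top coefficient encodes the rules on all earlier domains. Any $V$ points of the graph reveal that coefficient, and $V-1$ points reveal nothing about it.

\begin{corollary}[The Cost of Small Domains]\label{cor:trade}
Let $0<\eps<1$ and $V\le n\le V/\eps$. If $\Rad_N\le\sqrt{\Lambda/N}$ for all $N$, with $\Lambda\ge1$, then
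$\Lambda^2\eps^{-8}(CV/(n\eps))^{5V}$
domains suffice for excess risk $\eps$. In the model of Theorem~\ref{thm:lower}, at least $(V/(44n\eps))^V$ are necessary.
\end{corollary}

\subsection{When Can DI-ERM Be Beaten?}

Uniform convergence within each domain bounds the excess risk of DI-ERM by $C(\Rad_N+\sqrt{V/n})$. At the cost of a logarithm, the square root can be removed, with no assumption on the noise.

\begin{theorem}[Near-Optimality of DI-ERM]\label{thm:erm}
For every model, every admissible problem and all $N,n$, the excess risk of DI-ERM is at most
\[
C\log(2Nn)\Big(\Rad_N+\frac Vn\Big).
\]
Conversely, for every model with $\Rad_N>0$,
\[
\cE_\F(N,\infty)\ge\frac{c\,\Rad_N}{\log(2N)},\qquad
\cE(N,\infty)\ge c\max\Big\{\Rad_N^2,\ \frac{\Rad_N}{\sqrt V\log^4(32NV/\Rad_N)}\Big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:erm}. Once $n\ge V/\Rad_N$, no proper learner improves on the worst-case risk of DI-ERM by more than logarithmic factors, even if it knows $\cP$ and sees every training domain in full. An improper learner gains at most $\sqrt V$ times logarithmic factors. Theorem~\ref{thm:lower}, with $N=n^2\le2^V$, shows that no learner can dispense with the term $V/n$ in general.

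For small domains the conclusion is reversed.

\begin{proposition}[Inconsistency of DI-ERM]\label{prop:floor}
For $K=2$ and every $V\ge2$, there is a model with single-domain VC dimension $V$ and $\Rad_N\le C/\sqrt N$ in which, for each fixed $n\ge V$, the worst-case excess risk of every DI-ERM rule is at least $(V-1)/(4n)-o(1)$ as $N\to\infty$.
\end{proposition}

In the same model, the worst-case excess risk of the pattern learner tends to zero.

\subsection{Worst-Case Test Error}

\citet{zhu2025} close by asking about the criterion of \citet{dwork2025}, which requires low error on nearly every domain. The same first batch serves this criterion too.

\begin{corollary}[Low Error on Most Domains]\label{cor:worst}
Suppose the conditions of Theorem~\ref{thm:char} hold. Let $t,\alpha,\gamma\in(0,1)$ and
\[
n\ge\max\{V,\ 8\alpha^{-2}\log(4/\gamma)\}.
\]
There are $N$ and a proper learner such that $\Prob(R_Z(\hat f)>t+\alpha)\le\gamma$ on every admissible problem for which some $f\in\F$ has $R_Z(f)\le t$ almost surely. The probability is over the training data and a fresh $Z$.
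\end{corollary}

The domain size is thus the maximum of $V$ and order $\alpha^{-2}$, whereas estimating all risks on each domain requires their product.

\section{Conclusions}

Under unrestricted posterior drift, the single-domain VC dimension is exactly the domain size from which more domains can always replace more examples. Below it, learning can be impossible. Between $V$ and $V/\eps$, learning is possible but can need exponentially many domains, and DI-ERM can fail. Beyond $V/\eps$, up to logarithms, DI-ERM is nearly minimax optimal.

The threshold is exact in the worst case over models. A particular model may need fewer examples, and finding its own critical size remains open. So do the best constant in the exponent of Corollary~\ref{cor:trade}, the logarithms in Theorem~\ref{thm:erm}, and computationally efficient learning from small domains.

\appendix

\section{Standard Tools and Notation}\label{app:tools}

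Besides symmetrization and the contraction principle, we use the following facts.

\begin{enumerate}
\item[(T1)] A class of sets of VC dimension at most $V$ has at most $(n+1)^V$ traces on $n$ points. For any probability measure $P$ and $r\in(0,1]$, it can be partitioned into at most $(C/r)^{2V}$ parts of diameter at most $r$ in the distance $P(A\triangle A')$ \citep{haussler1995}.

\item[(T2)] Consider $e^H$ random variables, each a centered average of $N$ independent terms. If every term lies in an interval of length $\ell$, their expected maximum is at most $\ell\sqrt{H/(2N)}$. If the terms lie in $[-1,1]$ and have average variance at most $v$, it is at most $C(\sqrt{vH/N}+H/N)$ \citep[Chapter~2]{blm2013}. In particular, minimizing a $[0,1]$-valued empirical loss over $e^H$ candidates on $N$ iid samples has expected excess loss at most $\sqrt{H/(2N)}$.

\item[(T3)] If $S\subset[0,1]^N$ has $r$-covers of size $e^{H(r)}$ in the norm $N^{-1/2}\|\cdot\|_2$, then for $r_0\in(0,1]$,
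\[
\E\sup_{s\in S}\frac1N\sum_i\sigma_is_i\le4r_0+12\int_{r_0}^1\sqrt{H(r)/N}\,dr
\]
(Dudley's bound; see \citealp{srebro2010}). Dudley's bound and (T1) also give $\E\sup_A\sum_i\sigma_ia_i\one_A(x_i)\le C\sqrt V\|a\|_2$ for a class of VC dimension at most $V$.

\item[(T4)] Let $\widehat P$ be the empirical measure of $n$ draws from $P$, and consider a class of sets with at most $s$ traces on $2n$ points. With probability at least $1-4se^{-nu/4}$, every set in it has $\widehat P(A)-P(A)\le\sqrt{u\widehat P(A)}$ \citep[Theorem~5.1]{bbl2005}, and hence $\widehat P(A)\le2P(A)+u$. Therefore $\E\sup_A(\widehat P(A)-2P(A))\le4(1+\log(4s))/n$.
\end{enumerate}

Note that $|R_z(g)-R_z(h)|\le\rho_z(g,h)$. Put $\Delta=\E\rho_Z$ and $\kappa=1-1/K$. Given admissible $z_1,\dots,z_N$, write $\rho_i=\rho_{z_i}$ and
\[
\bar\rho=\frac1N\sum_i\rho_i\ \le\ \hat\rho=\Big(\frac1N\sum_i\rho_i^2\Big)^{1/2}.
\]
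A subset of $\F$ is \emph{$r$-separated} if its members are at pairwise $\hat\rho$-distance at least $r$. An \emph{$r$-net} is a maximal such set. Let $H_N(r)$ be the supremum of the logarithm of the size of an $r$-separated set, over all admissible $z_1,\dots,z_N$. It is zero for $r>1$. Finally, let
\[
\delta_N=\inf_{r>0}\Big\{r+\sqrt{2H_N(r)/N}\Big\}.
\]

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:version}}

We suppress $m$ and write $P$ for the $X$-marginal. For some label $y$, the set $B=\{f=y,\ h\ne y\}$ has mass $b=P(B)\ge\rho_z(f,h)/K$. We may assume $b>\tau$, since otherwise the claimed bound is not positive. Let $Q=P(\cdot\mid B)$ and
\[
\mathcal A=\{B\cap\{g=y\}:g\in\F\}.
\]
This class has VC dimension at most $V$, and it contains $B$ itself (take $g=f$). For a tuple $s$ of points of $B$, let
\[
w(s)=\inf\{Q(A):A\in\mathcal A\text{ contains every point of }s\}.
\]
Adding points to $s$ cannot decrease $w(s)$. Let $\xi_1,\dots,\xi_{V+1}$ be iid from $Q$, and put $\omega=\E w(\xi_1,\dots,\xi_V)$.

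We claim that $\omega\ge4^{-V}$. Fix $\eta>0$. For each proper subset $S$ of $\{1,\dots,V+1\}$, choose $A_S\in\mathcal A$, as a function of $\xi_S$ alone, that contains $\xi_S$ and has $Q(A_S)\le w(\xi_S)+\eta$. For $j\notin S$, independence gives
\[
\Prob(\xi_j\in A_S)=\E Q(A_S)\le\omega+\eta.
\]
There are $(V+1)2^V\le4^V$ such pairs $(S,j)$. If none of these events occurred, the sets $A_S$ together with $B$ would shatter $V+1$ distinct points. So one of them always occurs, and $4^V(\omega+\eta)\ge1$. Letting $\eta\to0$ proves the claim.

Suppose that at least $V$ of $X_1,\dots,X_n$ fall in $B$, and let $s$ consist of the first $V$ that do. Conditionally on which indices fall in $B$, the tuple $s$ has law $Q^V$. Any $g$ that agrees with $f$ on the sample equals $y$ on $s$. Since $h\ne y$ on $B$,
\[
\rho_z(g,h)\ge P(B\cap\{g=y\})\ge b\,w(s).
\]
Hence $\E u\ge b\,4^{-V}\,\Prob(\text{at least $V$ points fall in }B)$.

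Form $V$ disjoint groups of $q=\lfloor n/V\rfloor\ge n/(2V)$ sample points. Since $q\tau\le1$, each group meets $B$ with probability at least $1-e^{-q\tau}\ge q\tau/2\ge n\tau/(4V)$. Therefore $\E u\ge b\,(n\tau/(16V))^V$. \qed

\subsection{A Packing Lemma}

The quantity $\Rad_N$ sees only one number per domain, namely the risk. We show that it still controls how many members of $\F$ can pairwise disagree.

A \emph{contrast} is a triple $(z,g,g')$ with $z=(m,d)$ admissible, $g,g'\in\F$, and \emph{size} $s=\rho_z(g,g')>0$. Its \emph{score} is the function
\[
\varphi(h)=\frac{\rho_z(h,g)-\rho_z(h,g')}{s}\in[-1,1],
\]
defined for all classifiers $h$. For $0<\lambda\le s/K$, keep the metadata and the marginal of $z$, and use the posteriors
\[
\Prob(Y=y\mid X=x)=\frac1K\pm\frac\lambda s\big(\one\{g(x,m)=y\}-\one\{g'(x,m)=y\}\big).
\]
This gives admissible pairs $z^\pm$ with
\begin{equation}\label{eq:pm}
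R_{z^\pm}(h)=\kappa\pm\lambda\varphi(h)\qquad\text{for all classifiers }h.
\end{equation}

\begin{lemma}\label{lem:pack}
There is a constant $C_0\ge1$ with the following property. Let $r\in(0,1]$, $L\ge\log(4V/r)$ and $\theta=1/(C_0L)$. If $G_0\subset\F$ is finite and $r$-separated, then there are
\[
k\ge\frac{\log|G_0|}{C(VL+\log N)}
\]
contrasts of size at least $r/4$ whose scores are $\theta$-shattered.
\end{lemma}

\begin{proof}
Apply (T1) to each of the $K$ labels. For each $i$, this partitions $\F$ into at most $T=(C/r)^{2KV}$ cells of $\rho_i$-diameter at most $r/32$. Fix a center in each cell. Put $p=r^2/(16T)$ and $J=\lceil\log_2\log_2(1/p)\rceil$. Then $\log T\le CVL$ and $J\le CL$. Choose $C_0$ so that $2\theta J\le1/2$.

An \emph{item} consists of a contrast $(z_i,g,g')$ of size at least $r/4$ between two centers for $\rho_i$, together with a level $(2j+1)\theta$, where $0\le j<J$. There are at most $NT^2J$ items.

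\emph{Splitting.} Let $G\subset G_0$ with $|G|\ge2$, and let $f,f'$ be independent and uniform on $G$. Since $\E\hat\rho(f,f')^2\ge r^2/2$, some $i$ has $\E\rho_i(f,f')^2\ge r^2/2$. For this $i$,
\[
\Prob\big(\rho_i(f,f')\ge r/2\big)\ge r^2/4.
\]
The probability that $f$ or $f'$ lies in a cell of probability below $p$ is at most $2Tp=r^2/8$. So there are two cells, each of probability at least $p$, whose centers $g,g'$ are at distance $s\ge r/2-r/16\ge r/4$. The score $\varphi$ of $(z_i,g,g')$ is at most $-1+r/(16s)\le-3/4$ on the cell of $g$, and likewise at least $3/4$ on the cell of $g'$.

Exchanging $g$ and $g'$ if needed, assume $\Prob(\varphi(f)>0)\le1/2$. Let $u_j=\Prob(\varphi(f)>2j\theta)$. Then $u_0\le1/2$ and $u_J\ge p\ge2^{-2^J}$, so $u_{j+1}\ge u_j^2$ for some $j<J$. With $t=(2j+1)\theta$, the sets
\[
G_-=\{h\in G:\varphi(h)\le t-\theta\},\qquad G_+=\{h\in G:\varphi(h)>t+\theta\}
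\]
are disjoint and nonempty. Since $\sqrt{1-u_j}+\sqrt{u_{j+1}}\ge(1-u_j)+u_j=1$, they satisfy $\sqrt{|G_-|}+\sqrt{|G_+|}\ge\sqrt{|G|}$.

\emph{Counting.} Let $\mathrm{sh}(G)$ be the number of sets of items, the empty set included, that $G$ $\theta$-shatters at their given levels. A set shattered by $G_-$ or by $G_+$ is shattered by $G$ and does not contain the splitting item. A set shattered by both remains shattered by $G$ when the splitting item is added. Hence $\mathrm{sh}(G)\ge\mathrm{sh}(G_-)+\mathrm{sh}(G_+)$, and induction gives $\mathrm{sh}(G)\ge\sqrt{|G|}$ for every nonempty $G\subset G_0$. If $k$ is the size of the largest shattered set, then $\sqrt{|G_0|}\le(NT^2J+1)^k$. Taking logarithms finishes the proof.
\end{proof}

\begin{lemma}\label{lem:entropy}
There is a constant $C_1\ge1$ such that the following hold.
\begin{enumerate}
\item[(i)] If $\dim_\alpha<\infty$ for all $\alpha>0$, then $\delta_N\to0$.
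\item[(ii)] If $r\in(0,1]$, $L\ge\log(4NV/r)$ and $r\ge C_1L\Rad_N$, then $H_N(r)\le CVL^3N\Rad_N^2/r^2$.
\item[(iii)] $\Rad_N\le\delta_N\le CV\log(eN)\sqrt{\Rad_N+1/N}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:pack} and \eqref{eq:pm}, with $\lambda=r/(4K)$, give
\begin{equation}\label{eq:Hdim}
H_N(r)\le C(VL+\log N)\,\dim_{r/(4KC_0L)}\qquad\text{for }r\in(0,1],\ L\ge\log(4V/r).
\end{equation}

(i) Fix $r$ and take $L=\log(4V/r)$. Then $H_N(r)=O(\log N)$, so $\limsup_N\delta_N\le r$.

(ii) Suppose $R_{z_1},\dots,R_{z_k}$ are $\alpha$-shattered, with $1\le k\le N$. Repeat each $z_i$ exactly $q=\lfloor N/k\rfloor$ times, and pad the list to length $N$. By Jensen's inequality, padding does not decrease the expected supremum of the signed sum. Khintchine's inequality then gives
\[
N\Rad_N\ge\alpha k\,\E|\sigma_1+\dots+\sigma_q|\ge\alpha k\sqrt{q/2}\ge\alpha\sqrt{kN}/2.
\]
If $\alpha>2\Rad_N$, this excludes $k=N$, hence all larger $k$ as well, and gives $\dim_\alpha\le4N\Rad_N^2/\alpha^2$. Insert this in \eqref{eq:Hdim} and take $C_1=9KC_0$.

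(iii) For the first inequality, replace each $f$ by its nearest point in an $r$-net and apply (T2). For the second, let $a=\Rad_N+1/N$, $L=\log(4VN^2)$ and $r=C_1L\sqrt a\ge1/N$. Either $r>1$ and $H_N(r)=0$, or (ii) applies and $H_N(r)/N\le CVLa$. In both cases $\delta_N\le C\sqrt V L\sqrt a$. Finally, $L\le C\sqrt V\log(eN)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pattern}}\label{app:pattern}

Fix $f\in\F$, and let $g$ be the kept classifier that agrees with $f$ on the first batch. Put $\beta=(n\tau/(16V))^V\le1$. We first show that
\begin{equation}\label{eq:cover}
\E\Delta(f,g)\le K\tau+(K+3)\,\delta_{N_1}/\beta.
\end{equation}

Condition on $Z_1,\dots,Z_{N_1}$ and choose an $r$-net $\mathcal C$. It does not depend on the examples. For $h\in\mathcal C$, let $u_i^h\in[0,1]$ be the variable of Lemma~\ref{lem:version} for $Z_i$, $f$ and $h$. For each $h$, these variables are independent over $i$. By (T2),
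\[
W=\max_{h\in\mathcal C}\frac1{N_1}\sum_i\big(\E u_i^h-u_i^h\big)\quad\text{satisfies}\quad\E W\le\sqrt{\frac{H_{N_1}(r)}{2N_1}}.
\]
Take $h\in\mathcal C$ with $\hat\rho(g,h)\le r$. Since $g$ agrees with $f$ on the sample from each domain, $\rho_i(g,h)\ge u_i^h$ for all $i$. Lemma~\ref{lem:version} now gives
\[
r\ge\bar\rho(g,h)\ge\frac1{N_1}\sum_iu_i^h\ge\beta\Big(\frac{\bar\rho(f,h)}K-\tau\Big)-W.
\]
Therefore $\bar\rho(f,g)\le r+K\tau+K(r+W)/\beta$. Taking expectations and optimizing over $r$,
\[
\E\bar\rho(f,g)\le K\tau+(K+1)\,\delta_{N_1}/\beta.
\]
Next, $\rho_z(f,\cdot)$ is the risk function of the admissible pair obtained by relabeling $z$ with $f$. Symmetrization therefore gives
\[
\E\sup_{g'\in\F}\big(\Delta(f,g')-\bar\rho(f,g')\big)\le2\Rad_{N_1}\le2\delta_{N_1}.
\]
Adding the last two displays proves \eqref{eq:cover}.

By (T1), at most $(n+1)^{KVN_1}$ classifiers are kept. The $N_2$ validation examples are iid copies of $(X,M,Y)$, independent of the first batch. By (T2),
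\[
\E R(\hat f)\le\E R(g)+\sqrt{\frac{KVN_1\log(n+1)}{2N_2}}.
\]
Now use $R(g)\le R(f)+\Delta(f,g)$, then \eqref{eq:cover} and Lemma~\ref{lem:entropy}(iii), absorbing the factor $V$ into $C^V$. Taking the infimum over $f$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\emph{The model.} Use labels $\{0,1\}$. Let $q_1\ge V^2$ be prime, and let $q_{t+1}=q_t^V$. Let $\M=\{1,2,\dots\}$, and let $\X$ be the disjoint union of a point $*$ and the planes $\mathbb F_{q_t}^2$. Let $\Pi_t$ be the set of polynomials of degree less than $V$ over $\mathbb F_{q_t}$. It has $q_{t+1}$ elements, so we can fix a bijection $\iota_t:\Pi_t\to\mathbb F_{q_{t+1}}$.

A \emph{chain} is a finite sequence $p=(p_1,\dots,p_T)$, with $p_t\in\Pi_t$, in which the coefficient of degree $V-1$ of $p_{t+1}$ is $\iota_t(p_t)$. Thus each term determines all earlier terms. Let $f_p(x,t)=1$ exactly when $t\le T$ and $x$ lies on the graph of $p_t$, and let $\F$ consist of all $f_p$. Let $\cP_t$ consist of the distributions that put mass $1-a$ on $*$ and spread mass $a\in[0,1]$ uniformly over either $\mathbb F_{q_t}^2$ or the graph of some $\pi\in\Pi_t$.

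By interpolation, $V$ points of $\mathbb F_{q_t}^2$ with distinct abscissae are shattered by $\{f(\cdot,t):f\in\F\}$. No $V+1$ points are, since two distinct graphs share at most $V-1$ points. So the single-domain VC dimension is $V$.

\emph{Complexity.} Let $z=(t,d)$ be admissible. Then $R_z(f)=R_z(0)+\E_d[(1-2Y)f(X,t)]$. If the marginal is built on the graph of $\pi$, it follows that
\[
R_z(f_p)=R_z(0)+b_z\one\{p_t=\pi\}+e_z(f_p),\qquad|b_z|\le1,\quad|e_z|\le V/q_t,
\]
where the indicator is zero if $t>T$, and $e_z(f)$ depends only on $f(\cdot,t)$. If the marginal is built on the whole plane, the same holds with $b_z=0$.

The functions $(t,\pi)\mapsto\one\{p_t=\pi\}$ form a class of VC dimension at most one. Indeed, if $t\le t'$, all chains with $p_{t'}=\pi'$ take the same value at $(t,\pi)$. By (T3), these terms contribute at most $C\sqrt N$ to $N\Rad_N$. There are $q_t^V+1$ possibilities for $f(\cdot,t)$. Applying (T2) for each $t$ separately, the terms $e_z$ contribute at most
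\begin{equation}\label{eq:levels}
\sum_t\frac V{q_t}\sqrt{2N\log(q_t^V+1)}\le C\sqrt N\sum_tq_t^{-1/4}\sqrt{\log q_t}\le C\sqrt N,
\end{equation}
because $V^2\le q_t$ and $q_t\ge4^t$. Hence $\Rad_N\le C/\sqrt N$.

\emph{Lower bound.} Let $T=2(N+1)^2$. Draw a chain of length $T$ by choosing all unconstrained coefficients independently and uniformly. Put $a=1$ if $n<V$, and $a=\frac V{en}(4N)^{-1/V}$ otherwise.

In the DG problem attached to this chain, $M$ is uniform on $\{1,\dots,T\}$, and the domain is \emph{positive} or \emph{negative} according to a fair coin. In both types, an example equals $(*,0)$ with probability $1-a$. Otherwise, a positive domain gives a uniform point on the graph of $p_M$ with label $1$, and a negative domain gives a uniform point of $\mathbb F_{q_M}^2$ with label $0$. This problem is admissible, and $R(f_p)\le a/(2q_1)\le a/8$.

Draw the training data and one test example from a fresh domain. Let $\Omega$ be the event that all $N+1$ metadata values are distinct and that each training domain has at most $V-1$ points other than $*$. A repeated metadata value has probability at most $1/4$. The second requirement always holds if $n<V$. Otherwise it fails with probability at most $N\binom nVa^V\le N(ena/V)^V=1/4$. So $\Prob(\Omega)\ge1/2$.

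Condition on the metadata values, the types, the positions of $*$ and all abscissae, which are jointly independent of the chain. Suppose that $\Omega$ holds and that the test point is not $*$. Since $V\ge2$, each $p_t$ is then evaluated at no more than $V-1$ distinct abscissae. Its $V-1$ lowest coefficients are uniform and independent of its top coefficient and of $p_1,\dots,p_{t-1}$. By interpolation, its observed values are uniform and independent of $p_1,\dots,p_{t-1}$. Hence the vectors of observed values for different $t$ are mutually independent.

It follows that, whichever type the test domain has, the test point is uniform on its plane and independent of the training data. Its label is therefore a fair coin given everything the learner sees. Averaged over the chain, every learner has risk at least $\Prob(\Omega)\,a/2\ge a/4$, and so excess risk at least $a/8$. For $n<V$ this is $1/8$. For $n\ge V$ it is at least $VN^{-1/V}/(16en)$, and $16e<44$. \qed

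\subsection{Proof of Theorem~\ref{thm:erm}}\label{app:erm}

\emph{Upper bound.} Let $\widehat R$ be the training error, $\bar R=\frac1N\sum_iR_{Z_i}$, and $W=\bar R-\widehat R$. The excess risk of DI-ERM is at most
\[
\E\sup_\F(R-\widehat R)\le2\Rad_N+\E\sup_\F W.
\]
Put $\eps=\Rad_N+V/n$, $L=\log(4Nn^2)$ and $r_j=2^jC_1L\eps$. We may assume $r_0\le1$, since otherwise the claim is trivial. Then $V\le n$ and $r_0\ge1/n$, so Lemma~\ref{lem:entropy}(ii) gives $H_N(r_j)\le CVLN4^{-j}$ for all $j\ge0$.

Condition on $Z_1,\dots,Z_N$. Choose $r_j$-nets $\mathcal C_j$, stopping at the first $j$ with $r_j>1$. The last net is a single classifier, at which $W$ has mean zero. Link each $g\in\mathcal C_j$ to some $g'\in\mathcal C_{j+1}$ within distance $r_{j+1}$. Then $W(g)-W(g')$ is a centered average of $Nn$ independent terms in $[-1,1]$, with average variance at most $\bar\rho(g,g')\le r_{j+1}$. By (T2),
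\[
\E\max_{g\in\mathcal C_j}\big(W(g)-W(g')\big)\le C\sqrt{\frac{r_{j+1}VL4^{-j}}n}+\frac{CVL4^{-j}}n\le C2^{-j/2}L\eps.
\]
Summing over $j$ gives $\E\max_{\mathcal C_0}W\le CL\eps$.

Let $\tilde\rho_i(f,g)$ be the fraction of the sample from domain $i$ on which $f$ and $g$ differ, and put $T_i=\sup_{f,g\in\F}(\tilde\rho_i-2\rho_i)(f,g)$. The disagreement sets have at most $(2n+1)^{2KV}$ traces on $2n$ points, so (T4) gives $\E T_i\le CVL/n$. For $f\in\F$ and a nearest $g\in\mathcal C_0$,
\[
W(f)-W(g)\le\bar\rho(f,g)+\frac1N\sum_i\tilde\rho_i(f,g)\le3r_0+\frac1N\sum_iT_i.
\]
Hence $\E\sup_\F W\le CL\eps$, which proves the upper bound.

\emph{An experiment for the lower bounds.} Suppose $\varphi_1,\dots,\varphi_k$ map classifiers to $[-1,1]$, and that there are admissible $z_i^\pm$ with $R_{z_i^\pm}=\kappa\pm\lambda\varphi_i$. Fix $b\in(0,1/2]$ and draw $\sigma\in\{\pm1\}^k$ uniformly. Consider the problem in which $I$ is uniform on $\{1,\dots,k\}$, the sign $\xi$ has conditional mean $b\sigma_I$, and $Z=z_I^{-\xi}$. Its risk is
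\[
R(h)=\kappa-\frac{b\lambda}k\sum_i\sigma_i\varphi_i(h).
\]
Reveal $(I,\xi)$ for every training domain, which can only help the learner. Let $S_i$ be the sum of the signs $\xi$ observed with $I=i$. The posterior mean of $\sigma_i$ is $\mu_i=\tanh(S_i\operatorname{artanh}b)$, so $|\mu_i|\le b|S_i|$. Averaged over $\sigma$, the excess risk equals
\begin{equation}\label{eq:bayes}
b\lambda\Big(\E\sup_{f\in\F}\frac1k\sum_i\sigma_i\varphi_i(f)-\E\,\frac1k\sum_i\mu_i\varphi_i(\hat f)\Big).
\end{equation}

\emph{The bounds $c\Rad_N^2$ and $c\Rad_N/\log(2N)$.} Take any admissible $z_1,\dots,z_N$, with posteriors $\eta_i(y\mid x)$ and Rademacher average $\mathfrak r>0$. The posteriors $1/K\pm(\eta_i-1/K)/K$ realize the experiment with $k=N$, $\lambda=1/K$ and $\varphi_i=R_{z_i}-\kappa$. The first term in the parentheses of \eqref{eq:bayes} is $\mathfrak r$.

Each $|S_i|$ is at most a $\mathrm{Binomial}(N,1/N)$ count. So the second term is at most $b$, and $b=\mathfrak r/2$ gives excess risk at least $\mathfrak r^2/(4K)$.

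Now let the learner be proper. The law of $(\mu_i)$ is invariant under changing the sign of any coordinate. By the contraction principle, the second term is at most $\mathfrak r\,b\,\E\max_i|S_i|$. Moreover,
\[
\E\max_i|S_i|\le\log\sum_i\E e^{|S_i|}\le\log N+2.
\]
Taking $b=1/(2\log N+4)$ gives excess risk at least $\mathfrak r/(4K(\log N+2))$. In both bounds, take the supremum over $z_1,\dots,z_N$.

\emph{The remaining bound.} Write $\cE=\cE(N,\infty)$, $L=\log(32NV/\Rad_N)$ and $\theta=1/(C_0L)$. We may assume $\cE<\theta^2\Rad_N/(256K)$, since otherwise we are done. Let $r\in[\Rad_N/8,1]$. Suppose the scores of $k$ contrasts of size at least $r/4$ are $\theta$-shattered, where $1\le k\le N$.

Run the experiment using \eqref{eq:pm}, with $\lambda=r/(4K)$ and $b=(\theta/4)\sqrt{k/N}$. The first term in \eqref{eq:bayes} is at least $\theta$. Since $\E S_i^2\le N/k+(bN/k)^2$, the second is at most $\theta/4+\theta^2/16\le\theta/2$. Hence
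\[
\cE\ge\frac{\theta^2r}{32K}\sqrt{\frac kN}.
\]
This excludes $k=N$. So every such family has $k\le CNL^4\cE^2/r^2$, and Lemma~\ref{lem:pack} gives $H_N(r)\le CVL^5N\cE^2/r^2$.

The normalized Euclidean distance between the risk vectors $(R_{z_i}(f))_i$ and $(R_{z_i}(g))_i$ is at most $\hat\rho(f,g)$. So (T3), with $r_0=\Rad_N/8$, yields $\Rad_N\le\Rad_N/2+C\sqrt VL^{7/2}\cE$. This proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:char}}\label{app:char}

(a)$\Rightarrow$(c). If $\dim_\alpha=\infty$, then $\Rad_N\ge\alpha$ for all $N$. Theorem~\ref{thm:erm} then gives $\cE(N,\infty)\ge c\alpha^2$ for all $N$.

(c)$\Rightarrow$(d). This follows from parts (i) and (iii) of Lemma~\ref{lem:entropy}.

(d)$\Rightarrow$(e). Use the pattern learner with $n=V$, $N_1=\lfloor\sqrt N\rfloor$ and $N_2=N-N_1$. It is proper and does not depend on $\cP$. By Theorem~\ref{thm:pattern}, the limit superior of its worst-case excess risk is at most $K\tau$ for every $\tau\in(0,1]$, and so it is zero.

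(e)$\Rightarrow$(b). This is immediate.

(b)$\Rightarrow$(a). We use the reduction of \citet{hopkins2022}. Given any admissible problem, run the learner of (b) on all $K^{Nn}$ labelings of the points from $N$ domains. For each $f\in\F$, the labeling by $f$ is a sample from an admissible noiseless problem with the same law of $(X,M)$. The corresponding output $h$ therefore has $\E\Delta(f,h)\le\eps$. By (T2), validating this finite list on enough further domains gives excess risk at most $2\eps$. \qed

\subsection{Proof of Proposition~\ref{prop:floor}}

Use labels $\{0,1\}$ and the numbers $q_t$ of Appendix~\ref{app:lower}. Let $\X=\M=\{1,2,\dots\}$, and let $\cP_t$ contain only the uniform distribution on $\{1,\dots,q_t\}$. Let $\F$ consist of the constant $1$ and all \emph{sparse} functions, meaning those with finite support and at most $V-1$ ones for each $t$. The single-domain VC dimension is $V$.

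For admissible $z=(t,d)$ we have $R_z(f)=R_z(0)+b_z\one\{f\equiv1\}+e_z(f)$, with $|b_z|\le1$ and $|e_z|\le V/q_t$. Here $e_z(f)$ depends only on the restriction of $f(\cdot,t)$ to $\{1,\dots,q_t\}$, for which there are at most $q_t^V+1$ possibilities. So \eqref{eq:levels} gives $\Rad_N\le C/\sqrt N$.

Let $M$ be uniform on $\{N,\dots,N+N^3\}$. Let $Y$ be independent of $(X,M)$ with mean $(1+b)/2$, where $b=(V-1)/(4n)$. With probability tending to one, the training metadata values are distinct, and so are the $n$ points within each domain. Let $S_i$ be the number of ones among the labels of domain $i$. On this event, the number of training errors of the best sparse function, minus that of the constant $1$, is
\[
\sum_{i=1}^N\big(2S_i-n-\min\{S_i,V-1\}\big).
\]
The minimum is at least the sum of the first $V-1$ labels. So each summand has mean at most $bn-(V-1)/2<0$. By the law of large numbers, DI-ERM returns a sparse $f$ with probability tending to one. Every sparse $f$ has
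\[
R(f)-R(1)=b\,\Prob(f(X,M)=0)\ge b\,(1-V/q_N),
\]
which tends to $b$. \qed

\subsection{Proofs of Corollaries~\ref{cor:trade} and~\ref{cor:worst}}

For Corollary~\ref{cor:trade}, apply Theorem~\ref{thm:pattern} with $\tau=\eps/(3K)$. We have
\[
\log(eN_1)\sqrt{\Rad_{N_1}+1/N_1}\le C\Lambda^{1/4}N_1^{-1/5}\qquad\text{and}\qquad\log(2n)\le2V/\eps.
\]
For a large enough constant $C'$, the choices $N_1=\lceil\Lambda^2\eps^{-5}(C'V/(n\eps))^{5V}\rceil$ and $N_2=\lceil C'V^2N_1/\eps^3\rceil$ make each of the three terms at most $\eps/3$. The factor $V^2$ is absorbed into $C^{5V}$. The lower bound is a rearrangement of Theorem~\ref{thm:lower}. \qed

For Corollary~\ref{cor:worst}, keep the first step of the pattern learner, with $N_1=\lfloor\sqrt N\rfloor$. Say that a domain \emph{rejects} $h$ if the error of $h$ on its $n$ examples exceeds $t+\alpha/2$. Return a kept classifier that is rejected by the fewest domains of the second batch.

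By Hoeffding's inequality, a domain with $R_z(h)\le t+\alpha/4$ rejects $h$ with probability at most $e^{-n\alpha^2/8}\le\gamma/4$. A domain with $R_z(h)>t+\alpha$ fails to reject $h$ with probability at most $\gamma/4$. Let $g$ be the kept classifier that agrees with $f$ on the first batch. By Markov's inequality,
\[
\Prob\big(R_Z(g)>t+\alpha/4\big)\le4\,\E\Delta(f,g)/\alpha.
\]
Combining these bounds with (T2),
\[
\Prob\big(R_Z(\hat f)>t+\alpha\big)\le\frac\gamma2+\frac{4\,\E\Delta(f,g)}\alpha+\sqrt{\frac{KVN_1\log(n+1)}{2N_2}}.
\]
By \eqref{eq:cover} and Lemma~\ref{lem:entropy}(i), the second term tends to zero uniformly over admissible problems. The third tends to zero as well. \qed

\end{document}
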